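# A Short Proof of Large-Stepsize Acceleration for Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Marion, and Bartlett (2025) proved that *gradient descent* (GD) with a large constant stepsize solves weakly $\ell_2$-regularized logistic regression on separable data in $\widetilde{\mathcal O}(\sqrt\kappa)$ steps, where $\kappa$ is the condition number. We derive their theorem from two short lemmas. The first shows that once the *unregularized* loss is small, its next value is at most a weighted average of its current value and the *regularized* minimum. This traps GD in a convex set where the textbook analysis applies. The second is a perceptron bound on the time needed to reach that set. The proof gives explicit constants under a weaker hypothesis. For a fixed margin, a further argument removes the restriction linking the regularization to the sample size.

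## 1 Introduction

Given examples $(x_i,y_i)_{i=1}^n$ with features in a Hilbert space $\mathbb H$ and labels in $\{\pm1\}$, *$\ell_2$-regularized logistic regression* minimizes

$$
\widetilde L(w):=L(w)+\frac\lambda2\|w\|^2,\qquad L(w):=\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_i\langle x_i,w\rangle}\big),\qquad\lambda>0. \tag{1}
$$

We study GD started at the origin with a constant stepsize $\eta>0$:

$$
w_{t+1}:=w_t-\eta\nabla\widetilde L(w_t)=(1-\eta\lambda)w_t-\eta\nabla L(w_t),\qquad w_0=0. \tag{GD}
$$

For bounded features and small $\lambda$, the classical analysis takes $\eta$ of constant order and guarantees error $\varepsilon$ after $\mathcal O(\ln(1/\varepsilon)/\lambda)$ steps (Nesterov, 2018). Wu et al. (2025) showed that, for separable data and small enough $\lambda$, a stepsize of order $1/\sqrt\lambda$ needs only $\mathcal O(\ln(1/\varepsilon)/\sqrt\lambda)$ steps. This is the rate of Nesterov's momentum.

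The main obstacle they identify is keeping GD in the region where $L$, and hence the curvature, is $\mathcal O(1/\eta)$. The regularizer pulls the iterates toward the origin, so $L$ can rise even while $\widetilde L$ falls. Their proof uses twelve lemmas. It bounds the norm of the entire trajectory and then argues by cases according to which term of (1) has the larger gradient.

**Contributions.** We remove this obstacle with one inequality.

1. We show that, in the region of low curvature,
$$
L(w_{t+1})\le(1-\eta\lambda)L(w_t)+\eta\lambda\min\widetilde L. \tag{2}
$$
The region is therefore invariant, however large $\|w_t\|$ may be.
2. Combining (2) with a perceptron argument, we prove the main theorem of Wu et al. (2025) in full (Theorem 1). The whole proof is in Appendices A.1 and A.2.
3. The same tools recover their theorem for general regularization (Theorem 3). With one more observation, they answer their question of whether the $\sqrt\kappa$ rate persists for larger $\lambda$, when the margin is fixed (Theorem 4). Theorem 1 uses neither result.

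**Terminology.** Following Wu et al. (2024, 2025), GD is in the *stable phase* from time $\tau$ if $\widetilde L(w_{t+1})\le\widetilde L(w_t)$ for all integers $t\ge\tau$. The oscillation that may come first is known as the *edge of stability* (Cohen et al., 2021).

**Notation.** We write $w_\lambda$ for the unique minimizer of $\widetilde L$, and $\preceq$ for the positive semidefinite order.

### 1.1 Related work

**Large stepsizes for logistic regression.** The closest work is Wu et al. (2025), which contains the only earlier proof of their theorem that we know. It extends the split optimization technique that Wu et al. (2024) developed for $\lambda=0$. We keep the two-phase plan of these papers, their elementary inequalities for the loss, and their comparator for bounding $\min\widetilde L$. For $\lambda=0$, sharper transition times are due to Crawshaw and Liu (2026), Gong and Li (2026), Wen et al. (2026), and Musat and Boumal (2026). The obstacle above does not arise in that setting.

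**Perceptron arguments.** Our Lemma 6 adapts the argument of Novikoff (1962) to weight decay. Its use for the logistic loss is well established (Ji and Telgarsky, 2018; Wu et al., 2024; Tyurin, 2025). In particular, for $\lambda=0$, Musat and Boumal (2026) already replace split optimization by a direct perceptron argument. The tangent-line bound that opens our proof of Lemma 6 also appears in Gong and Li (2026), with $\ln\eta$ in place of $2\eta$.

**Tools from convex optimization.** Centering the quadratic part of a strongly convex objective at its minimizer is a known device (see, e.g., Zhou et al., 2020). We use it to control the unregularized loss, and have not seen (2) elsewhere. The proof of Theorem 4 bounds curvature by the gradient norm, as in the $(L_0,L_1)$-smoothness condition of Zhang et al. (2020).

## 2 Acceleration follows from an invariant sublevel set

We work in the setting of Wu et al. (2025).

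**Assumption 1 (Bounded and separable data).** There are $\gamma\in(0,1]$ and a unit vector $w^*$ such that $\|x_i\|\le1$ and $y_i\langle x_i,w^*\rangle\ge\gamma$ for all $i$.

### 2.1 The accelerated rate under small regularization

The main result is proved in Appendix A.2.

**Theorem 1 (Small regularization).** *Run (GD) under Assumption 1 with*

$$
\lambda\le\frac{\gamma^2}{100},\qquad\eta\le\min\Big\{\frac{\gamma}{10\sqrt\lambda},\ \frac{\gamma^2}{100\,n\lambda}\Big\}.
$$

- ***Phase transition.*** *GD is in the stable phase from time $\tau:=100\max\{\eta,n\}/\gamma^2$.*
- ***The stable phase.*** *All iterates with $t\ge\tau$ satisfy*

$$
\widetilde L(w_t)-\min\widetilde L\le e^{-\lambda\eta(t-\tau)},\qquad\|w_t-w_\lambda\|\le5\,\frac{\eta+\ln(\gamma^2/\lambda)}{\gamma}\,e^{-\lambda\eta(t-\tau)}.
$$

This implies Theorem 1 of Wu et al. (2025), with their constants set to $C_1=C_2=100$ and $C_3=5$. The stepsize conditions are then identical, and each of the three remaining differences makes our statement stronger:

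- They assume $n\ge2$ and $\lambda\le\gamma^2/(C_1n\ln n)$, which implies our condition on $\lambda$.
- Their transition time is $C_2\max\{\eta,n,(n\ln n)/\eta\}/\gamma^2$, which is at least ours.
- Their distance bound decays with exponent $\lambda\eta(t-\tau)/2$.

The step complexity follows at once (Appendix A.3).

**Corollary 2 (Step complexity).** *Let $\varepsilon\in(0,1]$ and take the largest $\eta$ permitted by Theorem 1. Then $\widetilde L(w_t)-\min\widetilde L\le\varepsilon$ whenever*

$$
t\ge\max\Big\{\frac{10}{\gamma\sqrt\lambda},\ \frac{100n}{\gamma^2}\Big\}\ln\frac e\varepsilon .
$$

For $\lambda\le\gamma^2/(100n^2)$ the first term is the larger one, which gives the $\sqrt\kappa$ rate.

### 2.2 Rates under general regularization

The next two results do not involve $n$ and are proved in Appendix B. The first recovers the theorem in Section 2.2 of Wu et al. (2025).

**Theorem 3 (General regularization).** *Run (GD) under Assumption 1 with $\lambda\le\gamma^2/100$ and $\eta^3\le\gamma^2/(800\lambda)$. Then GD is in the stable phase from time $\tau:=800\eta^2/\gamma^2$. For $t\ge\tau$, we have $\widetilde L(w_t)-\min\widetilde L\le\eta^{-1}e^{-\lambda\eta(t-\tau)}$, and the distance bound of Theorem 1 holds with this $\tau$.*

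For fixed $\gamma$, this gives $\widetilde{\mathcal O}(\lambda^{-2/3})$ steps. Wu et al. (2025, Section 2.1) ask whether $\widetilde{\mathcal O}(\lambda^{-1/2})$ is attainable when $\lambda$ is well above $1/n^2$. The answer is yes.

**Theorem 4 (Acceleration for every sample size).** *Run (GD) under Assumption 1 with*

$$
\lambda\le\frac{\gamma^3}{120\ln^2(12/\gamma)},\qquad\eta=\sqrt{\frac{\gamma^3}{120\lambda}}.
$$

*Then GD is in the stable phase from time $\tau:=\sqrt{120/(\gamma^3\lambda)}$, and $\widetilde L(w_t)-\min\widetilde L\le(2/\gamma)\,e^{-2(t-\tau)/\tau}$ for $t\ge\tau$.*

**A limitation.** For small $\lambda$, Theorem 4 loses a factor of about $\gamma^{-1/2}$ against Corollary 2, so it does not replace Theorem 1.

### 2.3 Technical overview

The proof of Theorem 1 concerns one convex set,

$$
\mathcal S:=\{w:\ L(w)\le1/(5\eta)\},
$$

on which $\eta$ is an ordinary small stepsize. We must show that GD stays in $\mathcal S$ and that it gets there.

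**Staying in $\mathcal S$.** Wu et al. (2025) expand $L$ along the GD step and complete a square. This leaves an error term $\frac12\eta\lambda^2\|w_t\|^2$, which is why they need to control $\|w_t\|$ at all times.

We first rewrite the step as a corrected gradient step followed by averaging with $w_\lambda$. Convexity handles the averaging. Completing the same square for the gradient step now leaves $\frac12\eta\lambda^2\|w_\lambda\|^2$, which is exactly the regularization part of $\eta\lambda\min\widetilde L$. This proves (2) without a trajectory bound, a case distinction, or any requirement that the data be classified correctly.

**Reaching $\mathcal S$.** Because of (2), a norm bound is needed only until GD first enters $\mathcal S$. Up to that time, $\|w_t\|^2\le(5\eta/\gamma)\langle w_t,w^*\rangle$ by induction, so the iterates stay in a ball. They also advance steadily along $w^*$, which cannot go on for long. This replaces both split optimization lemmas of the original proof, its parameter-angle lemma, and the norm and time-average bounds derived from them.

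## 3 Concluding remarks

Large-stepsize acceleration for (1) reduces to a perceptron bound and the averaging inequality (2). The proof of (2) uses separability only to ensure $\min\widetilde L\le1/(5\eta)$, so it may be useful for other convex self-bounded losses. We leave open whether Theorem 4 holds with the margin dependence of Corollary 2. Our argument does not address the conjecture of Wu et al. (2025) on stepsizes beyond order $1/\sqrt\lambda$.

## Appendix A. Proofs for small regularization

Set $q:=1-\eta\lambda$, $K:=\gamma^2/\lambda$, and $R:=5\eta/\gamma$. Both appendices assume Assumption 1 and

$$
K\ge100\max\{1,\eta^2\}, \tag{3}
$$

which is part of the hypothesis of Theorem 1. In particular $\eta\lambda\le\eta/K\le1/2$, so $q\in[1/2,1)$.

### A.1 Basic lemmas

**The loss.** Let $\ell(m):=\ln(1+e^{-m})$, $g:=-\ell'$, and $G(w):=\frac1n\sum_ig(y_i\langle x_i,w\rangle)$. The identities $g=1-e^{-\ell}$ and $\ell''=g(1-g)$ give $0\le\ell''\le g\le\min\{1,\ell\}\le2g$. Averaging over the data yields, at every point,

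$$
\|\nabla L\|\le G\le\min\{1,L\},\qquad0\preceq\nabla^2L\preceq G\cdot I,\qquad\langle-\nabla L,w^*\rangle\ge\gamma G,\qquad G\ge\tfrac12\min\{L,1/n\}. \tag{4}
$$

The last bound uses $\sum_i\min\{1,\ell_i\}\ge\min\{1,\sum_i\ell_i\}$ for $\ell_i\ge0$. The first shows that $\ln L$ is $1$-Lipschitz.

**The minimizer.** Evaluating $\widetilde L$ at $(\ln K/\gamma)w^*$ and using $\ell(m)\le e^{-m}$ gives

$$
\frac\lambda2\|w_\lambda\|^2\le\min\widetilde L\le\frac{2+\ln^2K}{2K}\le\frac2{\sqrt K}\le\frac1{5\eta}. \tag{5}
$$

The last two steps use $\ln K\le(4/e)K^{1/4}$ and (3). Hence $w_\lambda\in\mathcal S$ and $\|w_\lambda\|\le2\ln(K)/\gamma$.

The first lemma shows that GD never leaves $\mathcal S$.

**Lemma 5 (Invariance).** *If $w_t\in\mathcal S$, then (2) holds and $w_{t+1}\in\mathcal S$.*

*Proof.* Let $a:=\nabla L(w_t)$ and $b:=\nabla L(w_\lambda)=-\lambda w_\lambda$. Then (GD) reads

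$$
w_{t+1}=qv+(1-q)w_\lambda,\qquad\text{where}\quad v:=w_t-\frac\eta q(a-b).
$$

Since $w_t,w_\lambda\in\mathcal S$, (4) gives $\|a\|,\|b\|\le1/(5\eta)$, so $\|v-w_t\|\le4/5$. As $\ln L$ is $1$-Lipschitz, on the segment $[w_t,v]$ we have $\|\nabla^2L\|\le L\le e^{4/5}/(5\eta)\le q/\eta$. By Taylor's theorem,

$$
L(v)\le L(w_t)-\frac\eta q\langle a,a-b\rangle+\frac\eta{2q}\|a-b\|^2=L(w_t)+\frac\eta{2q}\big(\|b\|^2-\|a\|^2\big).
$$

Convexity of $L$ now gives

$$
L(w_{t+1})\le qL(v)+\eta\lambda L(w_\lambda)\le qL(w_t)+\eta\lambda\Big(\frac\lambda2\|w_\lambda\|^2+L(w_\lambda)\Big).
$$

This is (2). By (5), its right-hand side is at most $1/(5\eta)$. ∎

The second lemma limits how long the loss and its gradient can both remain large.

**Lemma 6 (A perceptron bound).** *Let $\delta\ge10\eta\lambda/\gamma^2$ and let $s\ge0$ be an integer. If $L(w_t)\ge e^{-2\eta}$ and $G(w_t)\ge\delta$ for all $t<s$, then $\|w_s\|\le R$ and $s\le10/(\gamma^2\delta)$.*

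*Proof.* Convexity of $\ell$ gives $\ell(m)-g(m)(2\eta-m)\le\ell(2\eta)\le e^{-2\eta}$. Averaging over $m=y_i\langle x_i,w\rangle$ yields

$$
\langle-\nabla L(w),w\rangle\le2\eta G(w)-\big(L(w)-e^{-2\eta}\big).
$$

Expand $w_{t+1}=qw_t-\eta\nabla L(w_t)$ and use this bound together with (4), which also gives $\|\nabla L\|^2\le G$. For every $t$,

$$
\begin{aligned}
\|w_{t+1}\|^2&\le q\|w_t\|^2+5\eta^2G(w_t)-2q\eta\big(L(w_t)-e^{-2\eta}\big),\\
R\langle w_{t+1},w^*\rangle&\ge qR\langle w_t,w^*\rangle+5\eta^2G(w_t).
\end{aligned}
$$

Subtracting shows that $\Phi_t:=R\langle w_t,w^*\rangle-\|w_t\|^2$ satisfies

$$
\Phi_0=0,\qquad\Phi_{t+1}\ge q\Phi_t+2q\eta\big(L(w_t)-e^{-2\eta}\big). \tag{6}
$$

Thus $\Phi_t\ge0$ for $t\le s$, and Cauchy–Schwarz gives $\|w_t\|\le R$ for these $t$. Since $\lambda R\le\gamma\delta/2$, each $t<s$ satisfies

$$
\langle w_{t+1}-w_t,w^*\rangle\ge\eta\big(\gamma G(w_t)-\lambda\|w_t\|\big)\ge\eta\gamma\delta/2.
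$$

Summing gives $s\eta\gamma\delta/2\le\langle w_s,w^*\rangle\le R$, that is, $s\le10/(\gamma^2\delta)$. ∎

### A.2 Proof of Theorem 1

**Entering $\mathcal S$.** Let $\delta:=1/(10\max\{\eta,n\})$. The stepsize condition says exactly that $\delta\ge10\eta\lambda/\gamma^2$. Outside $\mathcal S$ we have $G\ge\delta$ by (4), and $L>1/(5\eta)\ge e^{-2\eta}$ because $e^{2\eta}\ge2e\eta$. By Lemma 6, GD therefore first enters $\mathcal S$ at a time $s\le10/(\gamma^2\delta)=\tau$, and $\|w_s\|\le R$.

Since $s$ is the first such time, $L(w_s)\le L(w_0)=\ln2$. With (3) and (5), this gives

$$
\widetilde L(w_s)\le\ln2+\frac{25\eta^2}{2K}\le1,\qquad\|w_s-w_\lambda\|\le\frac{5\eta+2\ln K}\gamma. \tag{7}
$$

**Contraction in $\mathcal S$.** By (5) and Lemma 5, the convex set $\mathcal S$ contains $w_\lambda$ and every $w_t$ with $t\ge s$. On $\mathcal S$ we have $\lambda I\preceq\nabla^2\widetilde L\preceq I/\eta$, by (4) and $\lambda\le1/(2\eta)$. Strong convexity gives $\|\nabla\widetilde L\|^2\ge2\lambda(\widetilde L-\min\widetilde L)$. So for $t\ge s$, Taylor's theorem yields

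$$
\widetilde L(w_{t+1})\le\widetilde L(w_t)-\frac\eta2\|\nabla\widetilde L(w_t)\|^2\le\widetilde L(w_t)-\eta\lambda\big(\widetilde L(w_t)-\min\widetilde L\big).
$$

In particular, GD is in the stable phase from time $s$.

Also $w_{t+1}-w_\lambda=(I-\eta H)(w_t-w_\lambda)$, where $H$ is the average of $\nabla^2\widetilde L$ over $[w_\lambda,w_t]\subset\mathcal S$, so that $0\preceq I-\eta H\preceq qI$. Iterating both estimates gives, for $t\ge s$,

$$
\widetilde L(w_t)-\min\widetilde L\le q^{t-s}\,\widetilde L(w_s),\qquad\|w_t-w_\lambda\|\le q^{t-s}\|w_s-w_\lambda\|. \tag{8}
$$

The theorem follows from (7) and (8), since $q^{t-s}\le e^{-\lambda\eta(t-\tau)}$ for $t\ge\tau$. ∎

### A.3 Proof of Corollary 2

The stepsize condition is equivalent to $\tau\le1/(\eta\lambda)$. By Theorem 1, any $t\ge(1+\ln(1/\varepsilon))/(\eta\lambda)$ therefore suffices. For the largest permitted stepsize, $1/(\eta\lambda)=\max\{10/(\gamma\sqrt\lambda),\,100n/\gamma^2\}$. ∎

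## Appendix B. Proofs for general regularization

### B.1 Proof of Theorem 3

Here $K\ge\max\{100,800\eta^3\}$, so (3) holds. Recall that (6) is valid for every $t$. When $w_t\notin\mathcal S$, its last term is at least $\frac15-\frac1{2e}\ge\frac1{64}$. We always have $\Phi_t\le R\|w_t\|-\|w_t\|^2\le R^2/4$, so $\eta\lambda\Phi_t\le25\eta^3/(4K)\le1/128$.

Hence $\Phi_{t+1}\ge\Phi_t+1/128$ until GD enters $\mathcal S$. The entrance time therefore satisfies $s\le32R^2=\tau$, and $\Phi_s\ge0$ gives $\|w_s\|\le R$. It follows that

$$
\widetilde L(w_s)\le\frac1{5\eta}+\frac{25\eta^2}{2K}\le\frac1\eta,
$$

and the distance bound in (7) still holds. The contraction argument of Appendix A.2 used only (3) and $w_s\in\mathcal S$. It gives monotonicity and (8), and hence the theorem. ∎

### B.2 Proof of Theorem 4

The hypotheses give $\eta\ge\ln(12/\gamma)>1$ and $K=120\eta^2/\gamma$, so (3) holds. Put $\delta:=\gamma/(12\eta)$. Then $\delta=10\eta\lambda/\gamma^2$ and $\tau=10/(\gamma^2\delta)=1/(\eta\lambda)$. We use the set $\{w:\|\nabla\widetilde L(w)\|\le2\delta\}$ in place of $\mathcal S$.

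**Entering the set.** We have $e^{-2\eta}\le(\gamma/12)e^{-\eta}\le\delta$ and $L\ge G$. By Lemma 6, the first time $s$ with $G(w_s)<\delta$ satisfies $s\le\tau$ and $\|w_s\|\le R$. Hence $\|\nabla\widetilde L(w_s)\|\le\delta+\lambda R\le2\delta$.

**Contraction in the set.** Suppose $\|\nabla\widetilde L(w_t)\|\le2\delta$, and write

$$
\nabla\widetilde L(w_t)=\big(\nabla L(w_t)-\nabla L(w_\lambda)\big)+\lambda(w_t-w_\lambda).
$$

The two summands have a nonnegative inner product by convexity, so the first has norm at most $2\delta$. By (5) and (3),

$$
\|\nabla L(w_\lambda)\|=\lambda\|w_\lambda\|\le\frac{2\gamma\ln K}K\le\frac\gamma{\sqrt K}\le2\delta.
$$

Thus $\gamma G(w_t)\le\|\nabla L(w_t)\|\le4\delta$, that is, $G(w_t)\le1/(3\eta)$.

The step has length at most $2\eta\delta\le1/6$, and $\ln G$ is $1$-Lipschitz because $|g'|\le g$. On $[w_t,w_{t+1}]$ we therefore have $G\le1/(2\eta)$ and $\lambda I\preceq\nabla^2\widetilde L\preceq I/\eta$. Taylor's theorem gives $\widetilde L(w_{t+1})\le\widetilde L(w_t)$. If $H$ is the average Hessian on this segment, then

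$$
\|\nabla\widetilde L(w_{t+1})\|=\|(I-\eta H)\nabla\widetilde L(w_t)\|\le q\|\nabla\widetilde L(w_t)\|.
$$

By induction, both conclusions hold for all $t\ge s$. For $t\ge\tau$, strong convexity then gives

$$
\widetilde L(w_t)-\min\widetilde L\le\frac{(2\delta)^2}{2\lambda}\,q^{2(t-s)}=\frac5{3\gamma}\,q^{2(t-s)}\le\frac2\gamma\,e^{-2(t-\tau)/\tau}.\qquad∎
$$
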